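# The exact cost of data-compatibility with approximate fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The points that a nonexpansive operator moves by at most $\gamma$ form a set that need not be convex. We ask what it costs to match the minimum of a convex function over the part of this set that lies in a ball of radius $R$. The output may be moved by $\rho>\gamma$, and its value may exceed the minimum by $\tau$ times the Lipschitz constant. There is a threshold $\rho_*$, given by $\rho_*(\rho_*+2\tau)=\gamma(\gamma+2\sqrt{R^2+\tau^2})$. Above it, a hybrid subgradient method succeeds after a number of evaluations that is independent of the dimension. Below it, the optimal number of evaluations for a linear target in $\mathbb R^d$ is $\kappa^{d+o(d)}$, and we determine the base $\kappa>1$ exactly. For alternating projections between a hyperplane and an explicitly given polyhedron, we find the exact tolerance at which the problem passes from polynomial time to NP-hardness.

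## 1. Introduction

The constraints of a minimization problem are usually regarded as met once their violation falls below some tolerance $\gamma$. Censor, Zaknoon and Zaslavski [7] built this into their notion of *data-compatibility*. They compare a point with the minimizers of a target function $f$ over all points that are $\gamma$-compatible with the constraints. Their definition allows any $\gamma$, but their theorems concern minimization over the exact fixed point set of a nonexpansive operator $T$.

We ask what happens at a positive tolerance, when the violation is measured by the residual $\|x-Tx\|$. Can an algorithm do as well as the best *approximate* fixed point?

Suppose that the competitors have norm at most $R$ and residual at most $\gamma$. The algorithm is allowed a residual $\rho$ and an excess $\tau L$ in the target value, where $L$ is a Lipschitz constant of $f$. Define $D$ and $\rho_*>0$ by
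$$
D:=\sqrt{R^2+\tau^2},\qquad \rho_*(\rho_*+2\tau)=\gamma(\gamma+2D).\tag{1.1}
$$
Our answer has three parts.

1. If $\rho>\rho_*$, a switching variant of the hybrid subgradient method succeeds in every Hilbert space, with an explicit polynomial bound (Theorem 6.1).
2. If $\gamma<\rho<\rho_*$ and $\gamma\le R/2$, the optimal number of evaluations of $T$ for a linear target in $\mathbb R^d$ is $\kappa^{d+o(d)}$, with or without randomization. We determine $\kappa>1$ exactly (Theorem 7.1). When $\gamma\ll\rho$, it is close to $\sqrt{2R\gamma/(\rho(\rho+2\tau))}$.
3. The difficulty remains when $T$ is known in full. For alternating projections between a hyperplane and a polyhedron, the problem is solvable in polynomial time above the corresponding threshold and is NP-hard everywhere below it (Theorem 8.1).

For example, let $R=1$, $\gamma=10^{-6}$ and $\tau=10^{-3}$. The residual $7.4\cdot10^{-4}$ can be reached at a cost independent of $d$, whereas the residual $10^{-4}$ costs about $3.1^d$ evaluations.

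Minimization over exact fixed point sets has a large asymptotic theory; see, e.g., Yamada [26] and Iiduka [13]. Rates for optimization over the solutions of monotone problems were obtained by Kaushik and Yousefian [14], Samadi and Yousefian [25], and Boţ, Chenchene, Csetnek and Hulett [3]. Zhang, Chen, Xu and Zhang [27] proved near-optimal rates when the lower level is a convex minimization problem. In these works the output may be inexact, but the competitors are exact solutions and form a convex set. For the residual alone, without a target function, see Lieder [17] and Park and Ryu [20, 21].

Combettes and Woodstock [8] point out that least-squares residuals of firmly nonexpansive equations are typically nonconvex, and therefore replace them by a variational inequality. Exponential lower bounds are known for *expansive* operators [12], where Diakonikolas [9] locates the frontier of tractability up to an absolute constant. Here the operator is nonexpansive, and both the frontier and the exponential rate beyond it are found exactly. We have not found the problem of competing with approximate fixed points treated in this literature.

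Section 2 defines the problem, and Section 3 describes the ideas that we borrow. The algorithm is stated in Section 4 and analyzed in Sections 5 and 6. Section 7 determines the cost below the threshold. Section 8 treats disjoint hard and soft polyhedral constraints.

## 2. Data-compatibility at a positive tolerance

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive. We write $B(c,r)$ for a closed ball and $P_C$ for the metric projection onto $C$. The numbers $R,\gamma,\tau>0$ and $\rho>\gamma$ are given. The target $f:H\to\mathbb R$ is convex, continuous, and $L$-Lipschitz on $B(0,2R+\tau)$.

### 2.1. Compatibility with the constraints

**Definition 2.1. The $\gamma$-compatibility set.** Following [7], with the residual as the proximity function, we put
$$
\Pi(T,\gamma):=\{u\in B(0,R)\mid \|u-Tu\|\le\gamma\},\qquad f_\gamma:=\inf\{f(u)\mid u\in\Pi(T,\gamma)\}.
$$

We assume that $\Pi(T,\gamma)\neq\varnothing$. The operator need not have a fixed point.

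**Example 2.1.** Let $T=\mathrm{Id}-P_{[-1,1]^2}$ be soft thresholding in the plane. The points of residual at most $1$ form the union of the unit disc and the two coordinate axes. Thus $\Pi(T,1)$ is not convex for $R>1$.

### 2.2. Compatibility with a data pair

**Definition 2.2. $(\rho,\tau)$-compatibility at level $\gamma$.** A point $x\in H$ is *$(\rho,\tau)$-compatible* with $(T,f)$ if
$$
\|x-Tx\|\le\rho\qquad\text{and}\qquad f(x)\le f_\gamma+\tau L.
$$

The definition in [7] has the same second condition. In place of the first, it asks that $x$ be within distance $\tau$ of the minimizers of $f$ over $\Pi(T,\gamma)$. Such a point is $(\gamma+2\tau,\tau)$-compatible, because the residual is $2$-Lipschitz. Our lower bounds therefore apply to the original notion whenever $\gamma+2\tau$ is below the threshold, as it is for all small $\tau$.

### 2.3. The cost of data-compatibility

Until Section 8, an algorithm knows $f$ and the parameters, evaluates $T$ at adaptively chosen points, and returns a point. Its *cost* is the worst-case number of evaluations. A randomized algorithm must succeed with probability at least $1/2$ on every instance.

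**Problem 2.1.** For which parameters can a $(\rho,\tau)$-compatible point be found at a cost independent of the dimension, and what is the cost otherwise?

## 3. Origin and motivation

If the proximity function is convex, minimization over a compatibility set is a convex program, and Polyak's switching subgradient method [22] applies. The residual is only approximately convex. If $c=\sum_iw_iu_i$ is a convex combination of points of $\Pi(T,\gamma)$, then
$$
\|c-Tc\|^2=\sum_iw_i\big(\|Tc-u_i\|^2-\|c-u_i\|^2\big)\le\gamma^2+2R\gamma .
$$
This classical computation is the Hilbert space case of Bruck's theorem on convex hulls of approximate fixed points [5]. It gives (1.1) at $\tau=0$. The possibility of trading residual for distance is familiar from the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [6]. Our algorithm carries out this trade by placing Halpern's iteration [11] inside Polyak's scheme.

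The lower bound in Section 7 hides a good point in a random direction, in the manner of Nemirovsky and Yudin [19]. It uses Minty's correspondence [18] and Kirszbraun's theorem [15]. The matching upper bound covers the graph of the operator rather than its domain, an idea reminiscent of Dudley's approximation of convex bodies [10]. Section 8 starts from the hardness of approximating the largest norm on a polytope, which is due to Brieden [4]; see also Bellare and Rogaway [2].

## 4. The algorithm

Given a nonexpansive $U:H\to H$, a center $c$, a radius $r\ge0$ and an integer $J\ge1$, put
$$
y^0:=c,\qquad y^{j+1}:=\frac1{j+2}\,c+\frac{j+1}{j+2}\,P_{B(c,r)}Uy^j,\qquad \mathcal H(U,c,r,J):=y^{J-1}.\tag{4.1}
$$
This point lies in $B(c,r)$. Computing it and its image takes $J$ evaluations of $U$.

**Algorithm 4.1. Switching Hybrid Subgradient Method.**

**Initialization:** Choose $0<\alpha\le\min\{\tau,\rho\}$. Set $c^0:=0$ and
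$$
J:=\Big\lceil\frac{2\tau}{\alpha}\Big(1+\frac{2\tau}{\rho}\Big)\Big\rceil.
$$

**Iterative step:** Compute $x^k:=\mathcal H(T,c^k,\tau-\alpha,J)$.

- If $\|x^k-Tx^k\|>\rho$, put $e^k:=(Tx^k-x^k)/\|Tx^k-x^k\|$.
- Otherwise *record* $x^k$, take $\zeta^k\in\partial f(x^k)$, and put $e^k:=-\zeta^k/\|\zeta^k\|$, with $e^k:=0$ if $\zeta^k=0$.

Then set $c^{k+1}:=c^k+\alpha e^k$.

## 5. Inexact iterates

We use Lieder's theorem [17]: if $S$ is nonexpansive with a fixed point $y^*$, and $y^{j+1}=\frac1{j+2}y^0+\frac{j+1}{j+2}Sy^j$, then $\|y^j-Sy^j\|\le2\|y^0-y^*\|/(j+1)$. It implies that the point (4.1) either has a small residual or is pushed almost radially out of the ball.

**Lemma 5.1.** *Let $0<\alpha\le\sigma$, let $J\ge\frac{2r}\alpha(1+\frac{2r}\sigma)$, and let $y=\mathcal H(U,c,r,J)$. If $Uy-y=\lambda e$ with $\|e\|=1$ and $\lambda>\sigma$, then $\|y-c-re\|\le\alpha$.*

*Proof.* The operator $S:=P_{B(c,r)}U$ has a fixed point in $B(c,r)$ by Browder's theorem. Hence
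$$
\varepsilon:=\|y-Sy\|\le\frac{2r}J\le\frac{\alpha}{1+2r/\sigma}<\lambda .
$$
Thus $Sy\ne Uy$, so $Uy$ lies outside the ball. Consequently $Sy=c+re'$, where $e'$ is the unit vector in the direction of $Uy-Sy$. The vectors $Uy-y$ and $Uy-Sy$ are at distance $\varepsilon$, so $\|e-e'\|\le2\varepsilon/\lambda$. Therefore $\|y-c-re\|\le\varepsilon(1+2r/\sigma)\le\alpha$. $\square$

## 6. Data-compatibility of the switching method

Note that $\rho_*>\gamma$, since $D>\tau$. The next lemma shows that an unrecorded step moves toward every competitor.

**Lemma 6.1.** *Let $0<6\alpha\le\rho-\rho_*$. Suppose that $Tx-x=\lambda e$ with $\|e\|=1$ and $\lambda>\rho$, and that $\|x-c-\tau e\|\le2\alpha$. If $\|u-Tu\|\le\gamma$ and $\|u-c\|\le R$, then $\langle e,u-c\rangle\ge\alpha$.*

*Proof.* We have $\|Tx-u\|\le\|x-u\|+\gamma$. The same bound holds for $\|x+\rho e-u\|$, because $x+\rho e$ lies between $x$ and $Tx$. Squaring gives
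$$
\rho^2+2\rho\langle e,x-u\rangle\le\gamma^2+2\gamma\|x-u\|.\tag{6.1}
$$
Put $\vartheta:=\langle e,u-c\rangle$. Then $\langle e,x-u\rangle\ge\tau-\vartheta-2\alpha$. Moreover, $\|c+\tau e-u\|^2\le D^2-2\tau\vartheta$, so
$$
\|x-u\|\le\frac{D^2+\|c+\tau e-u\|^2}{2D}+2\alpha\le D-\frac{\tau\vartheta}D+2\alpha .
$$
Substituting in (6.1) and using (1.1), we obtain
$$
2\vartheta\Big(\rho-\frac{\gamma\tau}D\Big)\ge(\rho-\rho_*)(\rho+\rho_*+2\tau)-4\alpha(\rho+\gamma)\ge2\alpha\rho .
$$
Since $0<\rho-\gamma\tau/D\le\rho$, the claim follows. $\square$

**Theorem 6.1.** *Let $\rho>\rho_*$, let $0<\alpha\le\min\{\tau,(\rho-\rho_*)/6\}$, and put $K:=\lfloor R^2/\alpha^2\rfloor+1$. In its first $K$ steps, Algorithm 4.1 records at least one point, and a recorded point of least target value is $(\rho,\tau)$-compatible with $(T,f)$. These steps use $KJ$ evaluations of $T$ and at most $K$ subgradients.*

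*Proof.* Fix $u\in\Pi(T,\gamma)$. Suppose that no $x^k$ with $k<K$ is recorded with $f(x^k)\le f(u)+\tau L$. We claim that $\|c^k-u\|\le R$ implies $\langle e^k,u-c^k\rangle\ge\alpha$.

If $x^k$ is not recorded, Lemma 5.1 with $\sigma=\rho$ gives $\|x^k-c^k-\tau e^k\|\le2\alpha$, and Lemma 6.1 applies.

If $x^k$ is recorded, then $\|x^k\|<2R+\tau$, so $\|\zeta^k\|\le L$. Hence
$$
\langle\zeta^k,x^k-u\rangle\ge f(x^k)-f(u)>\tau\|\zeta^k\|.
$$
Thus $\zeta^k\neq0$ and $\langle e^k,u-x^k\rangle>\tau$. The claim follows from $\|x^k-c^k\|\le\tau-\alpha$.

By induction,
$$
\|c^{k+1}-u\|^2\le\|c^k-u\|^2-\alpha^2\qquad(0\le k<K).\tag{6.2}
$$
This is impossible, since $K\alpha^2>R^2$. The least recorded value is therefore at most $f(u)+\tau L$ for every $u\in\Pi(T,\gamma)$. $\square$

## 7. The exact cost below the threshold

In this section $0<\gamma\le R/2$ and $H=\mathbb R\times\mathbb R^{d-1}$ with $d\ge3$. We write $x=(h,z)$ and take $f(x)=h$ and $L=1$. Every nonzero linear target reduces to this one by rotation and scaling.

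For $s\in[0,1]$ and $g\in[0,\gamma]$, define $g_0\ge0$ and $\lambda=\lambda(s,g)\ge0$ by
$$
g^2+g_0^2=\gamma^2,\qquad \lambda(\lambda+2\tau)=s^2g(2R-g).\tag{7.1}
$$
Put
$$
\begin{aligned}
F(s,g)&:=(1-s^2)g^2+(g_0+\lambda)^2=\gamma^2-s^2g^2+2g_0\lambda+\lambda^2,\\
\Phi(s)&:=\max_{0\le g\le\gamma}\sqrt{F(s,g)}.
\end{aligned}\tag{7.2}
$$
The function $\Phi$ is continuous in $s$ and in $\gamma$.

**Lemma 7.1.** *The function $\Phi$ increases strictly from $\Phi(0)=\gamma$ to $\Phi(1)=\rho_*$. For $s>0$, every maximizer $g$ in (7.2) lies in $(0,\gamma)$ and satisfies, with $\beta_*:=g_0+\lambda$,*
$$
g(\tau+\lambda)\le\beta_*(R-g)\qquad\text{and}\qquad g^2\le g_0\beta_* .\tag{7.3}
$$

*Proof.* For $s>0$, the derivative $\partial F/\partial g$ is positive at $g=0$ and tends to $-\infty$ as $g\to\gamma$. A maximizer is therefore interior, and it satisfies
$$
\frac{\beta_*s^2(R-g)}{\tau+\lambda}=s^2g+\frac{\lambda g}{g_0}.
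$$
Dropping the last term gives the first inequality in (7.3). By (7.1), $s^2g(R-g)\le\lambda(\tau+\lambda)$, so the left side is at most $\beta_*\lambda/g$. Dropping the term $s^2g$ now gives the second inequality.

At a maximizer, the first inequality yields
$$
\frac{\partial F}{\partial(s^2)}=-g^2+\frac{\beta_*g(2R-g)}{\tau+\lambda}>0 .
$$
So for each $s\in(0,1)$ we have $\Phi(s')>\Phi(s)$ for all $s'$ slightly larger than $s$. By continuity, $\Phi$ is strictly increasing.

Clearly $\Phi(0)=\gamma$. For $s=1$ and any $g$, (7.1) says that $(R,\tau+g_0+\lambda)$ is at distance $D$ from $(g,g_0)$. Hence
$$
R^2+(\tau+g_0+\lambda)^2\le(D+\gamma)^2=R^2+(\tau+\rho_*)^2.
$$
Equality holds for $(g,g_0)=\gamma(R,\tau+\rho_*)/(D+\gamma)$. Thus $\Phi(1)=\rho_*$. $\square$

**Theorem 7.1.** *Let $\gamma<\rho\le\rho_*$, and define $\kappa\ge1$ by $\Phi(1/\kappa)=\rho$. Let $N_d$ be the least cost of finding a $(\rho,\tau)$-compatible point in $\mathbb R^d$. Then, both for deterministic and for randomized algorithms,*
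$$
\lim_{d\to\infty}N_d^{1/d}=\kappa .
$$
*We have $\kappa>1$ exactly when $\rho<\rho_*$, and*
$$
\frac{\gamma(2R-\gamma)}{\rho(\rho+2\tau)}\le\kappa^2\le\frac{\gamma(2R-\gamma)}{(\rho-\gamma)(\rho-\gamma+2\tau)}.\tag{7.4}
$$

The estimates (7.4) follow from $\lambda(s,\gamma)\le\Phi(s)\le\gamma+\lambda(s,\gamma)$. The limit follows by letting $s\to1/\kappa$ in Propositions 7.1 and 7.2 below. For $\kappa=1$, only Proposition 7.2 is needed.

### 7.1. The lower bound

**Proposition 7.1.** *If $0<s<1$ and $\Phi(s)>\rho$, then every randomized algorithm has cost at least $s^{-(d-2)}-1$.*

*Proof.* Take $g,g_0,\lambda,\beta_*$ from Lemma 7.1. Write $\Phi=\Phi(s)$ and $\theta:=\sqrt{1-s^2}$, so that $\Phi^2=g^2\theta^2+\beta_*^2$.

*Step 1: an operator whose residual is large on $\{h\le\tau\}$.* Let
$$
Z:=\{v=(-\beta,y)\mid\beta\ge g_0,\ \|y\|\le g\theta,\ \|v\|\le\Phi\}.
$$
This is a compact convex set with nonempty interior. On it define
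$$
\varphi(y):=\sqrt{\Phi^2-\|y\|^2},\qquad M(v):=\Big(\tau+\frac{\varphi(y)}2,\ \frac{\Phi-\beta}{2\varphi(y)}\,y\Big).
$$
Note that $\varphi\ge\max\{\beta,\beta_*\}$ on $Z$.

The second component of $M$ is $-\frac12(\Phi+v_1)\nabla\varphi(y)$, where $v_1=-\beta$. The symmetric part of the Jacobian of $M$ is therefore block diagonal, with blocks $0$ and $-\frac12(\Phi-\beta)\nabla^2\varphi$. Since $\varphi$ is concave, $M$ is monotone on $Z$.

For each $x$, the variational inequality on $Z$ for the continuous, strongly monotone map $v\mapsto M(v)+v/2-x$ has a unique solution $v$. Thus
$$
x=p+\frac v2,\qquad p=M(v)+n,\qquad n=\nu_1(1,0)+\nu_2(0,y)+\nu_3v,\tag{7.5}
$$
where $\nu_i\ge0$, and $\nu_i=0$ unless the $i$-th constraint of $Z$ is active. Put $T_0x:=x-v=p-v/2$. For any two decompositions $x=p+v/2$ and $x'=p'+v'/2$ we have
$$
\|x-x'\|^2-\|(x-v)-(x'-v')\|^2=2\langle p-p',v-v'\rangle .\tag{7.6}
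$$
Both $M$ and the normal cone of $Z$ are monotone, so $T_0$ is nonexpansive.

If $\|v\|<\Phi$, then $\nu_3=0$ and $\beta<\varphi$, so $h=\tau+(\varphi-\beta)/2+\nu_1>\tau$. Hence
$$
h\le\tau\quad\Longrightarrow\quad\|x-T_0x\|=\Phi>\rho .\tag{7.7}
$$

*Step 2: inserting a competitor.* For a unit vector $e\in\mathbb R^{d-1}$, put
$$
u_e:=(0,Re),\qquad v_e:=(-g_0,ge),\qquad p_e:=u_e-\frac{v_e}2,
$$
and let $V_e:=\{(h,z)\mid\langle z,e\rangle>\theta\|z\|\}$. We claim that
$$
\langle p-p_e,v-v_e\rangle\ge0\qquad\text{for every }x\notin V_e .\tag{7.8}
$$
By (7.5), $z$ is a positive multiple of $y$. So $\langle y,e\rangle\le\theta r$, where $r:=\|y\|\le g\theta$.

Each of the three terms of $n$ has a nonnegative inner product with $v-v_e$. Indeed, when the respective constraint is active, these products are
$$
0,\qquad \nu_2(r^2-g\langle y,e\rangle)\ge\nu_2r(r-g\theta)=0,\qquad \nu_3(\Phi^2-\langle v,v_e\rangle)\ge\nu_3\Phi(\Phi-\gamma).
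$$

It remains to estimate $\langle M(v)-p_e,v-v_e\rangle$. Put $\ell:=\varphi-g_0\ge\lambda$. The first coordinate contributes
$$
(\tau+\ell/2)(g_0-\beta)\ge-\ell(\tau+\ell/2).
$$
By (7.3), $\Phi^2\le g_0\beta_*+\beta_*^2\le(g_0+\beta_*)^2$, and so $0\le\Phi-\beta\le\beta_*\le\varphi$. The other coordinates therefore contribute
$$
\begin{aligned}
\frac{\Phi-\beta}{2\varphi}\big(r^2-g\langle y,e\rangle\big)+\Big(R-\frac g2\Big)\big(g-\langle y,e\rangle\big)
&\ge-\frac{g\theta}2(g\theta-r)+\Big(R-\frac g2\Big)(g-\theta r)\\
&=\lambda\Big(\tau+\frac\lambda2\Big)+(R-g)\theta(g\theta-r).
\end{aligned}
$$
The equality uses $g-\theta r=s^2g+\theta(g\theta-r)$ and (7.1).

Put $m:=(\ell+\lambda)/2\ge\lambda$. Since $\ell-\lambda=\varphi-\beta_*$ and $\varphi+\beta_*=2(g_0+m)$, we have
$$
\begin{aligned}
\ell\Big(\tau+\frac\ell2\Big)-\lambda\Big(\tau+\frac\lambda2\Big)
&=\frac{g^2\theta^2-r^2}2\cdot\frac{\tau+m}{g_0+m}\\
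&\le g\theta(g\theta-r)\max\Big\{1,\frac{\tau+\lambda}{\beta_*}\Big\}\le(R-g)\theta(g\theta-r).
\end{aligned}
$$
The last step uses $g\le R/2$ and (7.3). This proves (7.8).

By (7.6) and (7.8), the map that equals $T_0$ outside $V_e$ and sends $u_e\in V_e$ to $u_e-v_e$ is nonexpansive. By Kirszbraun's theorem, it has a nonexpansive extension $T_e:\mathbb R^d\to\mathbb R^d$. We have $u_e\in\Pi(T_e,\gamma)$, so $f_\gamma\le0$ for $T_e$.

*Step 3: counting.* Let $e$ be uniformly distributed on the unit sphere. A fixed point lies in $V_e$ with probability at most
$$
\frac{\int_0^st^{d-3}(1-t^2)^{-1/2}\,dt}{2\int_0^1t^{d-3}(1-t^2)^{-1/2}\,dt}\le\frac{s^{d-2}}2 .
$$
Run an algorithm of cost $N$ on $T_0$, stopping it after $N$ evaluations. If its queries and its output all avoid $V_e$, then its run on $T_e$ is identical, and that run fails by (7.7). Averaging over $e$, we find an $e$ for which the success probability on $T_e$ is at most $(N+1)s^{d-2}/2$. $\square$

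**Remark 7.1.** The bound also holds for strict contractions with bounded range, which satisfy the hypotheses of [7]. To see this, let $P$ be the projection onto $B((\tau,0),R+\tau)$. It fixes $u_e$ and preserves both $\{h\le\tau\}$ and the complement of $V_e$. For $h\le\tau$, (7.5) gives $\langle x-Px,Px-T_0Px\rangle\ge0$, so $T_0P$ has residual at least $\Phi$ there. Now carry out the construction with a slightly smaller $\gamma$, and use $(1-\varepsilon)T_eP$ with $\varepsilon$ small.

Composing these operators with an orthogonal projection onto $\mathbb R^d$ shows that, for $\rho<\rho_*$, no finite cost suffices in an infinite-dimensional space.

### 7.2. The upper bound

We shall guess one linear combination of a competitor and its displacement, to relative accuracy $s$. The next lemma selects the combination. It is valid, as are the definitions (7.1) and (7.2), for all $\gamma\le R$.

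**Lemma 7.2.** *Let $0<s<1$ and $0<g\le\gamma$. There is a $t\ge0$ with the following property. If $q,\ell\ge0$ satisfy*
$$
\ell(\ell+2\tau)\le\psi(q):=2s(R+tg)q-(2t+1)q^2,
$$
*then $g^2-q^2+(g_0+\ell)^2\le\Phi(s)^2$.*

*Proof.* Put
$$
q_0:=sg,\qquad\beta_0:=\sqrt{\Phi(s)^2-g^2+q_0^2},\qquad\ell_0:=\beta_0-g_0.
$$
Since $\Phi(s)\ge\gamma$, we have $\beta_0\ge q_0$. Since $\Phi(s)^2\ge F(s,g)$, we have $\ell_0\ge\lambda(s,g)$. Set
$$
\mu:=\frac{\tau+\ell_0}{\beta_0},\qquad t:=\max\Big\{0,\ \frac Rg-1-\mu\Big\}.
$$

Suppose first that $t=0$ and $q<q_0$. Then $\tilde g:=q/s<g$ and $\ell\le\lambda(s,\tilde g)$. Hence
$$
g^2-q^2+(g_0+\ell)^2=\gamma^2-s^2\tilde g^2+2g_0\ell+\ell^2\le F(s,\tilde g)\le\Phi(s)^2.
$$

In the remaining cases we use the concavity of $\psi$. We have $\psi(q_0)=s^2g(2R-g)\le\ell_0(\ell_0+2\tau)$. The derivative $\psi'(q_0)=2q_0(R/g-1-t)$ equals $2\mu q_0$ if $t>0$, and is at most $2\mu q_0$ if $t=0$. Therefore
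$$
2(\tau+\ell_0)(\ell-\ell_0)\le\ell(\ell+2\tau)-\ell_0(\ell_0+2\tau)\le\psi(q)-\psi(q_0)\le2\mu q_0(q-q_0).
$$
It follows that $0\le g_0+\ell\le\beta_0+q_0(q-q_0)/\beta_0$. Squaring and using $q_0\le\beta_0$ gives
$$
(g_0+\ell)^2\le\beta_0^2+q^2-q_0^2=\Phi(s)^2-g^2+q^2.\qquad\square
$$

We also use Rogers' covering theorem [24]. For $n\ge9$ and $0<s<1$, a ball in $\mathbb R^n$ can be covered by at most $Cn^{5/2}s^{-n}$ balls of $s$ times its radius, where $C$ is an absolute constant.

**Proposition 7.2.** *If $0<s<1$ and $\Phi(s)<\rho$, then for $d\ge10$ there is a deterministic algorithm of cost at most $C'd^{5/2}s^{-d}$, where $C'$ does not depend on $d$.*

*Proof.* Choose $\gamma'\in(\gamma,R)$ so close to $\gamma$ that the value $\widehat\Phi$ of (7.2), computed with $\gamma'$, is still less than $\rho$. Put $\sigma:=\rho-\gamma'>0$.

By compactness, there are finitely many pairs $g,g_0>0$ with $g^2+g_0^2=\gamma'^2$ such that each $v=(v_1,y)$ of norm at most $\gamma$ satisfies $|v_1|\le g_0$ and $\|y\|\le g$ for one of them. For each pair take $t$ from Lemma 7.2, applied with $\gamma'$. A small number $\alpha\in(0,\sigma]$, independent of $d$, will be fixed at the end.

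*Step 1: cells.* A cell is specified by three choices:

- one of the pairs $(g,g_0)$;
- an interval $[h_0,h_0+\alpha]$ from a fixed finite cover of $[-R,R]$;
- a ball $B$ of radius $s(R+tg)$ from Rogers' cover of $B(0,R+tg)\subset\mathbb R^{d-1}$.

The cell consists of all pairs $u=(h,w)$, $v=(v_1,y)$ with
$$
h_0\le h\le h_0+\alpha,\quad\|w\|\le R,\quad|v_1|\le g_0,\quad\|y\|\le g,\quad w+ty\in B .
$$
There are $O(d^{5/2}s^{-d})$ cells, and each is compact. For every $u\in\Pi(T,\gamma)$, some cell contains $(u,u-Tu)$.

*Step 2: the search in a cell.* Let $W_0$ be the cell, let $a:=(1,0)$, and put $c:=(h_0+\tau-1/\alpha)a$. Choose $J$ as in Lemma 5.1 for $r=1/\alpha$. For $0\le j<\lceil\gamma'^2/\alpha^4\rceil$, and as long as $W_j\neq\varnothing$, do the following.

1. Let $b^j$ be the point of least norm in $\operatorname{conv}\{v\mid(u,v)\in W_j\}$.
2. Compute $x^j:=\mathcal H(T+b^j,c,1/\alpha,J)$, and record it if $\|x^j-Tx^j\|\le\rho$.
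3. Put $W_{j+1}:=\{(u,v)\in W_j\mid\|Tx^j-(u-v)\|\le\|x^j-u\|\}$.

The cost per cell is independent of $d$. After searching all cells, return a recorded point of least target value.

Every $x^j$ lies in $B(c,1/\alpha)$, so $f(x^j)\le h_0+\tau$. It therefore suffices to show that a point is recorded in any cell that contains a pair $(u,u-Tu)$.

*Step 3: averaging.* Suppose that nothing is recorded in such a cell. The pair $(u,u-Tu)$ is never discarded, so every $W_j$ is nonempty. We define $b^j$ for the last of these sets as well. The convex hulls are nested, which gives
$$
\|b^{j+1}-b^j\|^2\le\|b^{j+1}\|^2-\|b^j\|^2.
$$
Since $\|b^j\|\le\gamma'$, some round has $\|b^{j+1}-b^j\|\le\alpha^2$.

For that round, write $x=x^j$ and $x-Tx=b^j-\ell e$, with $\|e\|=1$ and $\ell\ge0$. The point $x$ was not recorded, so $\ell>\sigma$. Lemma 5.1 gives $\|x-c-e/\alpha\|\le\alpha$.

Choose a finitely supported random pair $(u,v)$ in $W_{j+1}$ with $\mathbb Ev=b^{j+1}$. We denote means by bars, and write $\operatorname{Cov}(u,v):=\mathbb E\langle u-\bar u,v-\bar v\rangle$ and $\operatorname{Var}v:=\operatorname{Cov}(v,v)$. Put $\eta:=x-Tx-\bar v$ and $q:=\sqrt{\operatorname{Var}y}\le g$. Squaring and averaging the inequality that defines $W_{j+1}$ yields
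$$
\|\eta\|^2-2\langle x-\bar u,\eta\rangle\le2\operatorname{Cov}(u,v)-\operatorname{Var}v .\tag{7.9}
$$
The first coordinate contributes at most $\operatorname{Var}h\le\alpha^2$ to the right side. The others contribute
$$
2\operatorname{Cov}(w+ty,y)-(2t+1)q^2\le\psi(q),
$$
because $w+ty$ takes its values in a ball of radius $s(R+tg)$.

*Step 4: the choice of $\alpha$.* The constants in $O(\cdot)$ below are independent of $d$, $T$, the cell and $\alpha$. Put $\omega:=\|e-a\|$. We have $\|\eta+\ell e\|\le\alpha^2$ and
$$
\Big\|x-\bar u-\frac{e-a}\alpha-(\tau,-\bar w)\Big\|\le2\alpha .
$$
Hence $\|x-\bar u\|=O(1/\alpha)$, and
$$
\langle x-\bar u,e\rangle\ge\frac{\omega^2}{2\alpha}+\tau-D\omega-2\alpha\ge\tau+\frac{\omega^2}{4\alpha}-O(\alpha).
$$
Thus (7.9) gives
$$
\ell^2+2\ell\Big(\tau+\frac{\omega^2}{4\alpha}-O(\alpha)\Big)\le\psi(q)+O(\alpha).
$$
The function $\psi$ is bounded above, so $\ell=O(1)$. Since $\ell>\sigma$, we also get $\omega=O(\sqrt\alpha)$. Consequently $\|x-Tx\|\le\|\bar v-\ell a\|+O(\sqrt\alpha)$. Using $\|\bar y\|^2\le g^2-q^2$ and $|\bar v_1|\le g_0$, we arrive at
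$$
\ell(\ell+2\tau)\le\psi(q)+O(\alpha),\qquad\rho^2\le g^2-q^2+(g_0+\ell)^2+O(\sqrt\alpha).
$$

These inequalities involve only a bounded pair of scalars $(q,\ell)$ and one of finitely many pairs $(g,g_0)$. If they were solvable for arbitrarily small $\alpha$, a limit point would contradict Lemma 7.2, because $\widehat\Phi<\rho$. Fixing an $\alpha$ for which they have no solution completes the proof. $\square$

The lower bound in Theorem 7.1 applies to any class of convex targets that contains the linear ones. We have not determined whether nonlinear targets can increase the base $\kappa$. At $\rho=\rho_*$, the theorem gives a subexponential cost, but does not say whether that cost is bounded in $d$.

## 8. Minimization over disjoint hard and soft polyhedra

The last section of [7] considers $T=P_CP_Q$, where $C$ is a hard constraints set and $Q$ is a soft constraints set disjoint from it. We show that a sharp threshold occurs here too, even when all data are given explicitly.

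Let $C:=\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$, identified with $\mathbb R^d$. Let $Q\subset\mathbb R^{d+1}$ be a nonempty polyhedron given by rational inequalities. Let $T$ be the restriction of $P_CP_Q$ to $C$, and keep the target $f(h,z)=h$. For $x,x'\in C$,
$$
\langle Tx-Tx',x-x'\rangle=\langle P_Qx-P_Qx',x-x'\rangle\ge\|Tx-Tx'\|^2 .
$$
So $2T-\mathrm{Id}$ is nonexpansive, and its residual is twice that of $T$. Doubling both tolerances in (1.1) gives the threshold $\rho_\circ>\gamma$ defined by
$$
\rho_\circ(\rho_\circ+\tau)=\gamma(\gamma+D).\tag{8.1}
$$

We need the hardness of norm maximization [4] in the following form, for which we include a proof.

**Lemma 8.1.** *Fix $\delta\in(0,1)$. Given rational inequalities that define a polytope $G$ with $0\in G\subset B(0,1)$, it is NP-hard to distinguish the case in which $G$ contains a unit vector from the case $G\subset B(0,\delta)$.*

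*Proof.* An instance of Label Cover consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_{ij}:\Sigma\to\Sigma$ for each edge $ij$. A labeling satisfies the edge if $\pi_{ij}$ sends the label of $i$ to the label of $j$. By the PCP theorem [1] and Raz's theorem [23], for a suitable fixed $\Sigma$ it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta^2$ of the edges. By taking disjoint copies, we may assume that the number of edges is a square $m^2$.

Assign to each edge a vector $x_{ij}\in\mathbb R_+^\Sigma$ of total mass at most $1$. Require that $x_{ij}$ depend only on $i$, and that its push-forward under $\pi_{ij}$ depend only on $j$. These constraints are linear. Let $G$ be the set of the resulting vectors $x/m$. Then $0\in G\subset B(0,1)$, and a satisfying labeling gives a unit vector of $G$.

Conversely, given $x/m\in G$, label the vertices independently. Use $x_{ij}$ at $i$ and its push-forward at $j$, assigning any missing mass arbitrarily. The edge $ij$ is satisfied with probability at least the squared norm of the push-forward, which is at least $\|x_{ij}\|^2$. So some labeling satisfies at least a fraction $\|x/m\|^2$ of the edges. $\square$

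**Theorem 8.1.** *Fix rational numbers $R,\gamma,\tau>0$ and $\rho>\gamma$. Given $Q$ with $Q\cap C=\varnothing$, consider the problem of distinguishing between the following two cases.*

*(A) Some $u\in\Pi(T,\gamma)$ has $f(u)\le0$.*

*(B) Every $x\in C$ with $\|x-Tx\|\le\rho$ has $f(x)>\tau$.*

*If $\rho>\rho_\circ$, this can be done in polynomial time. Moreover, a $(\rho,\tau)$-compatible point can then be computed in polynomial time whenever $\Pi(T,\gamma)\ne\varnothing$. If $\rho<\rho_\circ$, both tasks are NP-hard.*

*Proof.* In case (A), a compatible point certifies that (B) fails. So it suffices to compute such a point when $\rho>\rho_\circ$, and to prove that the decision problem is hard when $\rho<\rho_\circ$.

*The case $\rho>\rho_\circ$.* Apply Theorem 6.1 to $2T-\mathrm{Id}$, with tolerances $2\gamma$ and $2\rho$ and a rational $\alpha$. The number of steps is a constant. Each evaluation of $T$ at a rational point is a convex quadratic program, which can be solved exactly in polynomial time [16].

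The only irrational operations are the normalizations and the projections onto balls. Perform them with error at most $\varepsilon$, rounding the projections toward the center. By nonexpansiveness, the bound $2r/J$ in Lemma 5.1 becomes $2r/J+2J\varepsilon$. If we double $J$ and take a sufficiently small constant $\varepsilon$, the lemma still holds, and (6.2) holds with $\alpha^2/2$ in place of $\alpha^2$. It then suffices to double $K$.

*The case $\rho<\rho_\circ$.* Fix a rational $\rho'\in(\rho,\rho_\circ)$ and put $b:=\tau+\rho'$. By (8.1), the length of $(R,\tau+2\rho')$ lies strictly between $2\gamma$ and $D+2\gamma$. Choose rational $g,g_0>0$ with $g^2+g_0^2<\gamma^2$, and with $(g,g_0)$ so close to the vector of length $\gamma$ in that direction that
$$
(R-2g)^2+(\tau+2\rho'-2g_0)^2<R^2+\tau^2 .
$$
This inequality is equivalent to $g(R-g)>(\rho'-g_0)(b-g_0)$, whose right side is positive. Fix $R'<R$ and $\delta\in(0,1)$ such that
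$$
g(R'-g)\ge(\rho'-g_0)(b-g_0),\qquad\rho\Big(\frac1{\rho'}+\frac\delta g\Big)<1 .\tag{8.2}
$$

Given $G=\{z\mid Az\le c\}\subset\mathbb R^{d-1}$ as in Lemma 8.1, and a large integer constant $\Lambda$, define
$$
Q:=\Big\{\Big(b-\eta,\ z,\ \Lambda+\frac\xi\Lambda\Big)\ \Big|\ 0\le\rho'\eta\le\xi,\quad gAz\le(\xi-g_0\eta)c\Big\}.
$$
This is an explicit polyhedral cone with apex $(b,0,\Lambda)$, and it is disjoint from $C$. Since $G$ is bounded and $\xi-g_0\eta\ge0$, the last constraint means that $gz\in(\xi-g_0\eta)G$.

*Suppose that $G$ contains a unit vector $e$.* Take
$$
\eta=b-g_0,\qquad z=(R'-g)e,\qquad\xi=g_0\eta+g(R'-g).
$$
By (8.2), these values define a point of $Q$. It has the form $(p,\nu\Lambda)$, where $p=(g_0,(R'-g)e)$ and $\nu=1+\xi/\Lambda^2$.

Since $G\subset B(0,1)$, the inequality $g_0\eta+g\langle e,z\rangle\le\xi$ holds throughout $Q$, and it is an equality at this point. Hence $(-g_0,ge,-\Lambda)$ is an outer normal to $Q$ there. For $u:=p+\nu(-g_0,ge)$ we obtain $P_Q(u,0)=(p,\nu\Lambda)$. Therefore
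$$
\|u-Tu\|=\nu\sqrt{g^2+g_0^2},\qquad\|u\|\le R'+(\nu-1)\gamma,\qquad f(u)=(1-\nu)g_0\le0 .
$$
The number $\xi$ does not depend on $G$. So a sufficiently large constant $\Lambda$ ensures that (A) holds.

*Suppose that $G\subset B(0,\delta)$.* Let $\|x-Tx\|\le\rho$, and let $(\eta,z,\xi)$ be the parameters of $P_Q(x,0)$. Because $Q$ is a cone, the vector $(x,0)-P_Q(x,0)$ is orthogonal to $P_Q(x,0)-(b,0,\Lambda)$. This gives
$$
\xi\le\Big(1+\frac\xi{\Lambda^2}\Big)\xi=\langle x-Tx,(-\eta,z)\rangle\le\rho(\eta+\|z\|)\le\rho\Big(\frac1{\rho'}+\frac\delta g\Big)\xi .
$$
By (8.2), $\xi=0$, and hence $\eta=0$. Thus $f(Tx)=b$ and $f(x)\ge b-\rho>\tau$, so (B) holds. Lemma 8.1 completes the proof. $\square$
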